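# A short proof of the complementary prior theorem for deep belief nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hinton, Osindero and Teh characterized the strictly positive models that have factorial posteriors, and showed that a restricted Boltzmann machine unrolls into an infinite directed net in which one bottom-up pass performs exact inference. Their proof uses the Hammersley-Clifford theorem twice, an induction over layers, and the convergence of Gibbs sampling. We give a self-contained proof in which the characterization and the exactness of inference are rearrangements of Bayes' rule, and convergence takes one inequality. The guarantee that greedy learning never falls below the first machine follows, provided each new machine starts as the transpose of its predecessor and training does not lower its own average log likelihood. The main text treats variables with finitely many states. An appendix covers countably many states and, under integrability conditions, densities.

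## 1 Introduction

Observing the output of a directed model usually makes its hidden causes dependent. Hinton et al. (2006) call a prior *complementary* if it cancels this dependence, so that every posterior is factorial. Their learning algorithm rests on a theorem, proved in their Appendix A, which has three parts. It identifies the likelihoods that have complementary priors, it identifies the models in which both conditionals are factorial, and it unrolls each of the latter into an infinite directed net with exact inference.

The original proof translates factorial conditionals into a graph and then recovers a formula from the graph by the Hammersley-Clifford theorem. We work with the formulas throughout, which saves effort in three places:

1. There are no graphs or cliques, and no representation theorem is needed. The potentials are written down as logarithms of probabilities and their ratios.
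2. The induction over layers is replaced by one identity, which holds whether or not the weights are tied.
3. The same identity gives the guarantee for greedy learning at every depth, so there is no separate variational argument to set up.

Section 2 proves the first two parts of the theorem and section 3 proves the third. Section 4 deduces the greedy guarantee, following an argument that Theis et al. (2011) gave for one added layer. It also shows by example that the hypotheses of the guarantee do not make each net better than the one before.

Until Appendix A, every variable has finitely many states. As in the original theorem, priors and likelihoods are strictly positive. The data distribution, and the distribution used to start a top-down pass, may have zeros.

## 2 Complementary priors from Bayes' rule

Let $\mathbf x$ be the vector of visible variables and $\mathbf y$ the vector of hidden ones. Call a function of $\mathbf y$ a *product* if it has the form $\prod_j f_j(y_j)$ with positive factors. Multiplying, dividing or rescaling products gives a product. A distribution is factorial exactly when it is a product, because each factor can be normalized separately.

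**Theorem, part 1.** *A positive likelihood has a complementary prior if and only if it can be written as*

$$P(\mathbf x|\mathbf y)=\frac1{\Omega(\mathbf y)}\exp\Big(\beta(\mathbf x)+\sum_j\Phi_j(\mathbf x,y_j)\Big).\tag{1}$$

*For any such representation, its complementary priors are exactly the distributions*

$$P(\mathbf y)\propto\Omega(\mathbf y)\exp\Big(\sum_j\alpha_j(y_j)\Big).\tag{2}$$

*Proof.* If Eq. 1 holds, then under any prior

$$P(\mathbf y|\mathbf x)=\Big[\frac{e^{\beta(\mathbf x)}}{P(\mathbf x)}\prod_j e^{\Phi_j(\mathbf x,y_j)}\Big]\,\frac{P(\mathbf y)}{\Omega(\mathbf y)}.\tag{3}$$

The bracket is a product in $\mathbf y$. So the posterior is a product exactly when $P(\mathbf y)/\Omega(\mathbf y)$ is one, which is Eq. 2. Taking every $\alpha_j=0$ shows that such a prior exists.

Conversely, under a complementary prior Bayes' rule reads

$$P(\mathbf x|\mathbf y)=\frac1{P(\mathbf y)}\,P(\mathbf x)\prod_jP(y_j|\mathbf x),\tag{4}$$

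and this already has the form of Eq. 1. ∎

### 2.1 When the likelihood is also factorial

**Theorem, part 2.** *A positive joint distribution has both $P(\mathbf x|\mathbf y)$ and $P(\mathbf y|\mathbf x)$ factorial if and only if it can be written as*

$$P(\mathbf x,\mathbf y)=\frac1Z\exp\Big(\sum_j\alpha_j(y_j)+\sum_i\gamma_i(x_i)+\sum_{i,j}\Psi_{ij}(x_i,y_j)\Big).\tag{5}$$

*Proof.* Eq. 5 is a product in either vector when the other is fixed, so both of its conditionals are factorial.

For the converse, fix a visible vector $\mathbf o$ and let $\mathbf x^{[i]}$ be $\mathbf o$ with its $i$th component replaced by $x_i$. Any product $g(\mathbf x)=\prod_i f_i(x_i)$ satisfies $g(\mathbf x)=g(\mathbf o)\prod_i\big(g(\mathbf x^{[i]})/g(\mathbf o)\big)$, since the $i$th ratio is $f_i(x_i)/f_i(o_i)$. Apply this to $g=P(\cdot,\mathbf y)$, and then factor each posterior:

$$\begin{aligned}
P(\mathbf x,\mathbf y)&=P(\mathbf o,\mathbf y)\prod_i\frac{P(\mathbf x^{[i]},\mathbf y)}{P(\mathbf o,\mathbf y)}\\
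&=P(\mathbf o)\;\prod_jP(y_j|\mathbf o)\;\prod_i\frac{P(\mathbf x^{[i]})}{P(\mathbf o)}\;\prod_{i,j}\frac{P(y_j|\mathbf x^{[i]})}{P(y_j|\mathbf o)}.
\end{aligned}\tag{6}$$

Because $\mathbf x^{[i]}$ depends only on $x_i$, this is Eq. 5. ∎

A function of two bits is a linear combination of $1$, $x_i$, $y_j$ and $x_iy_j$. For binary units, therefore, Eq. 5 describes exactly the restricted Boltzmann machines (RBMs).

Comparison with a fixed reference state is an old device (Brook, 1964; Besag, 1974). The usual proof of the Hammersley-Clifford theorem also begins with it, but then uses Möbius inversion over all subsets of the variables and shows that the unwanted interactions cancel (see Gill, 2011, for a concise account). In Eq. 6 those interactions never arise. Part 2 can also be deduced from the characterization of joint distributions whose conditionals lie in exponential families (Arnold et al., 2001). Sokoloski (2024) uses that characterization to prove an analogue of part 1 for conjugate priors, with a calculation like Eq. 3 for sufficiency. Both earlier routes obtain necessity from a general representation theorem, whose place is taken here by Eqs. 4 and 6.

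## 3 Restricted Boltzmann machines and infinite directed nets

Consider layers $\mathbf z_0,\mathbf z_1,\ldots$, of which $\mathbf z_0$ is visible. For each $k$, let $P_k(\mathbf z_k,\mathbf z_{k+1})$ be any positive joint distribution, which we call a machine. Write $a_k(\mathbf z_k)$ and $b_{k+1}(\mathbf z_{k+1})$ for its two marginals. Each hidden layer thus receives a distribution $a_k$ from the machine *above* it and a distribution $b_k$ from the machine *below* it.

The deep belief net with $n$ hidden layers samples its top two layers from $P_{n-1}$ and generates the rest downwards:

$$p_n(\mathbf z_0,\ldots,\mathbf z_n)=b_n(\mathbf z_n)\prod_{k=0}^{n-1}P_k(\mathbf z_k|\mathbf z_{k+1}).\tag{7}$$

The *up-pass* uses the opposite conditionals:

$$Q(\mathbf z_1,\ldots,\mathbf z_n|\mathbf z_0)=\prod_{k=0}^{n-1}P_k(\mathbf z_{k+1}|\mathbf z_k).\tag{8}$$

By Bayes' rule, $P_k(\mathbf z_k|\mathbf z_{k+1})=P_k(\mathbf z_{k+1}|\mathbf z_k)\,a_k(\mathbf z_k)/b_{k+1}(\mathbf z_{k+1})$. Substituting into Eq. 7 gives

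$$p_n(\mathbf z_0,\ldots,\mathbf z_n)=a_0(\mathbf z_0)\;Q(\mathbf z_1,\ldots,\mathbf z_n|\mathbf z_0)\;\prod_{k=1}^{n-1}\frac{a_k(\mathbf z_k)}{b_k(\mathbf z_k)}.\tag{9}$$

Theis et al. (2011) use this rewriting, summed over the hidden states, to estimate the likelihood of a trained net. Left unsummed, it shows why tied weights make inference exact.

Say that the machines are *tied to $P$* if $P_0=P$ and each $P_{k+1}$ is the transpose of $P_k$, meaning the same distribution with its two arguments exchanged. Put

$$\varepsilon=\min_{\mathbf x,\mathbf y}\frac{P(\mathbf x,\mathbf y)}{P(\mathbf x)P(\mathbf y)}\in(0,1].\tag{10}$$

**Theorem, part 3.** *Let the machines be tied to a distribution $P$ of the form in Eq. 5.*

*(i) There is a distribution on the infinite stack whose layers $0,\ldots,n$ follow the directed model $p_n$ for every $n$. Its visible marginal is $P(\mathbf x)$, its exact posterior is the up-pass, and layers $k,k+1$ have joint distribution $P_k$. In particular, the prior is complementary at every hidden layer.*

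*(ii) If a top-down pass starts from any distribution at depth $n$, the resulting distribution of layers $0,\ldots,k$, for $k<n$, is within $2(1-\varepsilon)^{n-k}$ in $L_1$ distance of the one in (i).*

*Proof of (i).* Tying makes $a_k=b_k$, so Eq. 9 becomes $p_n=a_0Q$. Hence drawing $\mathbf z_0$ from $a_0$ and continuing the up-pass forever gives a distribution that agrees with every $p_n$ and has the stated marginal and posterior. Layers $k,k+1$ are the top pair of $p_{k+1}$, so their distribution is $P_k$, whose conditionals are factorial by part 2. ∎

*Proof of (ii).* We use the classical minorization argument (Doeblin, 1938). Let $\mu_k$ be the distribution of layer $k$ in the pass and let $e_k=\mu_k-a_k$. A downward step takes $\mu_{k+1}$ to $\mu_k$ and takes $a_{k+1}=b_{k+1}$ to $a_k$. Since $e_{k+1}$ sums to zero,

$$e_k(\mathbf z)=\sum_{\mathbf z'}\big[P_k(\mathbf z|\mathbf z')-\varepsilon a_k(\mathbf z)\big]\,e_{k+1}(\mathbf z').\tag{11}$$

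The bracket is nonnegative by Eq. 10 and sums over $\mathbf z$ to $1-\varepsilon$. So $\|e_k\|_1\le(1-\varepsilon)\|e_{k+1}\|_1$, while $\|e_n\|_1\le2$. Both models generate the lower layers from layer $k$ by the same rule, so the distance between their distributions on layers $0,\ldots,k$ equals $\|e_k\|_1$. ∎

This completes the proof of the theorem. An RBM and its infinite net have the same visible distribution for every setting of the weights, so they also have the same maximum likelihood learning rule.

## 4 The guarantee for greedy learning

Let $D_0$ be the data distribution and let $D_k$ be the distribution that the up-pass produces from it in layer $k$. The greedy algorithm first fits $P_0$ to $D_0$. At stage $k\ge1$ it freezes $P_0,\ldots,P_{k-1}$, which fixes $D_k$ and $b_k$. It then initializes $P_k$ as the transpose of $P_{k-1}$ and trains it on $D_k$. This initialization is available, for example, when all layers have the same number of binary units.

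Training starts with $a_k=b_k$, so the gain in the average log likelihood of machine $k$ on its own data is

$$\Delta_k=\sum_{\mathbf z}D_k(\mathbf z)\log\frac{a_k(\mathbf z)}{b_k(\mathbf z)}.\tag{12}$$

Write $L_n=\sum_{\mathbf z_0}D_0(\mathbf z_0)\log p_n(\mathbf z_0)$ for the average log likelihood of the whole net.

**Corollary.** *For any positive machines,*

$$L_n\ \ge\ L_1+\Delta_1+\cdots+\Delta_{n-1},\tag{13}$$

*with strict inequality unless $a_k=b_k$ for all $1\le k<n$. If every $\Delta_k\ge0$, this bound never decreases as layers are added, and $L_n\ge L_1$ at every depth.*

*Proof.* Sum Eq. 9 over the hidden layers and apply Jensen's inequality. With $\langle\cdot\rangle$ denoting an average over the up-pass from $\mathbf z_0$,

$$\log\frac{p_n(\mathbf z_0)}{a_0(\mathbf z_0)}=\log\Big\langle\prod_{k=1}^{n-1}\frac{a_k(\mathbf z_k)}{b_k(\mathbf z_k)}\Big\rangle\ \ge\ \sum_{k=1}^{n-1}\Big\langle\log\frac{a_k(\mathbf z_k)}{b_k(\mathbf z_k)}\Big\rangle.\tag{14}$$

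Averaging over $D_0$ gives Eq. 13. Since $Q$ is positive, equality requires the product to be constant. Its factors depend on separate layers, so each must be constant, and a constant ratio of two distributions is 1. ∎

For $n=2$, the right side of Eq. 13 is the variational bound in Eq. 8 of Hinton et al. (2006), averaged over the data. In that case the proof is the one in Theis et al. (2011), and we claim no further simplification of it. The use of Jensen's inequality is familiar from the EM algorithm (Dempster et al., 1977).

### 4.1 An extra layer can undo part of the gain

The recursive guarantee in Hinton et al. (2006) could be read as saying that $L_{n+1}\ge L_n$ for every $n$. Their argument does not establish this: after the first added layer, it only shows that a bound increases (see Arnold and Ollivier, 2012). In fact $L_3<L_2$ is possible even when $\Delta_1$ and $\Delta_2$ are both positive.

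Use one binary unit per layer, let the data always be 1, and let $P_0$ be any RBM with a positive weight. Across a positive weight, in either direction, the probability that the receiving unit is on increases strictly with the probability that the sending unit is on. Hence $D_1(1)>b_1(1)$.

Train $P_1$ by raising the bias of $z_1$ until $a_1(1)$ slightly exceeds $D_1(1)$. The gain $\Delta_1$ is positive at $a_1=D_1$, so it remains positive if the excess is small. The excess makes $b_2(1)>D_2(1)$. Now train $P_2$ to its optimum $a_2=D_2$ by lowering the bias of $z_2$, which gives $\Delta_2>0$. Replacing $b_2$ by $a_2$ lowers the probability that the net turns on $z_2$, hence $z_1$, and hence $z_0$. So $L_3<L_2$.

For instance, take $P_0=\frac18\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, $a_1(1)=\frac45$ and $a_2(1)=\frac58$. The three nets give the data probabilities $\frac12$, $\frac{13}{20}$ and $\frac{235}{364}<\frac{13}{20}$.

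With a large bias on $z_0$ and a small excess, every stage of the construction is as close to optimal as we wish. The example does not settle whether $L_n$ is monotone when every stage attains an exact global maximum.

## 5 Conclusion

For positive distributions, the complementary prior theorem needs none of the theory of Markov random fields. Bayes' rule with a factorial posterior is already the required form of the likelihood. Changing one visible unit at a time gives the pairwise form of the joint distribution. Applying Bayes' rule at every layer leaves only the ratios $a_k/b_k$. Tied weights make these ratios equal to 1, which gives exact inference, and greedy learning aims to raise their average logarithms, which raises the bound. Contrastive divergence need not achieve $\Delta_k\ge0$, so it remains outside the guarantee, as it was in the original paper.

## Appendix

### A Variables with infinitely many states

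Each layer still has finitely many variables, but now a variable may have countably many states, or a density with respect to a $\sigma$-finite measure. In the second case sums become integrals. We take the model's densities, including its marginals, to be positive and finite everywhere, and factorizations to hold pointwise.

Eqs. 3, 4, 6 and 9 are unchanged. The corollary holds whenever the averages defining $L_1$ and the $\Delta_k$ converge absolutely, with $a_k=b_k$ understood almost everywhere. Only two steps of the theorem used finiteness.

**Normalizing the prior.** The choice $\alpha_j=0$ may now give an infinite sum in Eq. 2. For countably many states another choice always works. Label the states of each variable by nonnegative integers, and let $m(t)$ be the maximum of 1 and the finitely many values $\Omega(\mathbf y)$ with $\max_jy_j\le t$. Then $\Omega(\mathbf y)\le\prod_jm(y_j)$. With $\alpha_j(t)=-t-\log m(t)$, the right side of Eq. 2 is at most $\prod_je^{-y_j}$, which is summable. So part 1 holds as stated. For densities, its existence claim carries the condition that Eq. 2 is integrable for some choice of the $\alpha_j$. This condition is implicit in the normalizing constant of the original statement.

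**Forgetting the starting state.** The ratio in Eq. 10 may now have infimum zero. We show that the distance in part 3(ii) still tends to zero as $n\to\infty$, for fixed $k$ and any fixed starting distribution (one for each parity of $n$). This is a case of Doob's theorem (see Kulik and Scheutzow, 2015), but it follows directly from Eq. 11.

Take any $\varepsilon\in(0,1)$. Let $\delta(\varepsilon)$ be the probability that $P(\mathbf x,\mathbf y)<\varepsilon P(\mathbf x)P(\mathbf y)$ when $\mathbf x$ and $\mathbf y$ are drawn independently from their marginals. By positivity, $\delta(\varepsilon)\to0$ as $\varepsilon\to0$.

Suppose first that $|e_n|\le Ma_n$ for a constant $M$. Downward steps preserve this inequality, so $|e_k|\le Ma_k$ for all $k\le n$. The bracket $B$ in Eq. 11 satisfies $|B|\le B+2\varepsilon a_k(\mathbf z)\mathbf 1[B<0]$, and therefore

$$\|e_k\|_1\le(1-\varepsilon)\|e_{k+1}\|_1+2\varepsilon M\delta(\varepsilon).\tag{15}$$

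Iterating gives $\|e_k\|_1\le2(1-\varepsilon)^{n-k}+2M\delta(\varepsilon)$. Let $n\to\infty$ and then $\varepsilon\to0$.

Any starting density $\mu_n$ can be approximated in $L_1$ by one of this bounded kind, by normalizing $\min(\mu_n,Ca_n)$ for large $C$. Downward steps do not increase $L_1$ distance, so the conclusion extends to it. Finally, a starting distribution without a density, such as a single real-valued state, acquires one after the first downward step. ∎
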